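# Optimizing Without Identifying the Subspace: Exact Regret Limits for RBF Gaussian Process Bandits in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A common remedy for the curse of dimensionality in Bayesian optimization is to assume that the objective on $\mathbb R^d$ depends on an unknown $k$-dimensional subspace, estimate that subspace, and optimize on it. We determine what the unknown subspace costs. The objective is a sample of an RBF Gaussian process on a uniformly random subspace, the domain is the unit ball, and the length scale and noise level are fixed and positive. Let $k=d^\beta$ with $0<\beta<1$, and let the horizon be $T=d^\alpha$. For all $\alpha$ outside a discrete set, we compute the limit as $d\to\infty$ of the optimal Bayesian regret divided by $T\sqrt k$, with no restriction on computation. The limit is a step function. Its steps can occur only at the budgets $d^2/k$, $(d^2k)^{p/(p+1)}$ and $k^p$, for integers $p\ge3$. Even weak recovery of the subspace needs order $d^2$ samples. Nevertheless, for small $\beta$ or for length scale at least one, $d^\alpha$ samples give nearly optimal reward for every $\alpha>2-\beta$.

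## 1 Introduction

Bayesian optimization (BO) uses a Gaussian process (GP) model to choose noisy evaluations of an unknown function. Its general guarantees deteriorate exponentially with the dimension [2]. Djolonga, Krause and Cevher [1] therefore studied objectives $f(x)=g(Ax)$, where $A\in\mathbb R^{k\times d}$ is unknown. Their SI-BO algorithm first identifies the row space of $A$ and then runs BO on it. The main question in their analysis is how to divide the samples between the two tasks.

We answer this question over all algorithms, to leading order, when $g$ is a sample from the RBF prior and $k$ grows as a power of $d$. The maximum of $f$ is then about $E_\infty\sqrt k$ for a known constant $E_\infty$. We define levels $0=E_0<E_1=E_2\le E_3\le\cdots\to E_\infty$ by an explicit variational formula. The best reward per round is about $E_p\sqrt k$ for the largest $p$ that the horizon pays for. Up to factors $d^{o(1)}$, the level $E_1=E_2$ costs $d^2/k$, and the level $p\ge3$ costs

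$$\max\Big\{\frac{d^2}{k},\ (d^2k)^{\frac p{p+1}},\ k^p\Big\}.\tag{1}$$

The first term pays for one gradient of $f$. The last pays for one Taylor polynomial of degree $p$ when $A$ is known. The middle term is the tradeoff between the two tasks, and it dominates when $d^{2/(2p+1)}<k<d^{2/p}$. In that range our algorithm learns a few directions accurately and all the others with vanishing correlation.

**Previous work.** For a fixed $g$ of bounded RKHS norm with a nondegenerate Hessian, [1] bounds the noisy regret by $O(\sigma^2k^{11.5}d^7T^{4/5})$ plus twice the regret of GP-UCB. It builds on the recovery methods of [3, 4]. Our model follows its experiments, which hide a GP sample in a random subspace, so the two guarantees concern different function classes. Random embeddings [5] avoid identification, but on the unit ball a random $k$-dimensional embedding reaches only $|Ax|=O(\sqrt{k/d})$. Sharp dependence on $d$ is known for several classes of ridge functions and low-rank polynomials [6, 7, 8]. Unknown links have been treated in contextual single-index bandits [9, 10].

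On a sphere, an isotropic GP is a spherical spin glass. The constant $E_\infty$ is its ground state energy [11]. The constant $E_1$ is the known algorithmic threshold, which incremental methods attain [12, 13] and Lipschitz algorithms cannot exceed [14]. Gradient span methods on such processes are analyzed in [15]. These works have no hidden subspace.

Our proofs borrow several ideas: noisy power iteration [7], orthogonal increments and replicas [12, 18], the log-Sobolev bound on mutual information [16], Latała's volumetric argument [17], Eldan's approach to chaos [20], small deviations of convex functions [22], and the stability of the exponential mechanism [23].

The contributions are as follows.

- We give an algorithm, CL-BO, that searches in a weakly aligned coordinate system and maps only boundedly many points accurately into the subspace.
- We prove a matching lower bound for every adaptive algorithm. This gives the regret limit and the thresholds (1).
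- We deduce that near-optimization can be polynomially cheaper than weak recovery of the subspace. For $\alpha>2$, away from the thresholds, being told the subspace does not change the limit.

## 2 Background and Problem Statement

**Goal.** Let $\mathbb B^d$ be the unit ball. In round $t$ the algorithm picks $x_t\in\mathbb B^d$ and observes $f(x_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise. With $r_t=\max f-f(x_t)$, the cumulative regret is $R_T=\sum_{t\le T}r_t$ and the simple regret is $S_T=\min_tr_t\le R_T/T$.

**The prior.** We take $f(x)=g(Ax)$. Here $A$ is uniform among $k\times d$ matrices with orthonormal rows, and $g$ is an independent centered GP with kernel $e^{-\lambda|z-z'|^2/2}$. It is convenient to use

$$H(z)=e^{\lambda(|z|^2-1)/2}g(z),\qquad \mathbb E H(z)H(z')=\xi(\langle z,z'\rangle),\qquad \xi(q)=e^{\lambda(q-1)}.$$

**Maxima on spheres.** Let $\zeta$ be entire with nonnegative Taylor coefficients. Consider a centered GP with covariance $\zeta(\langle w,w'\rangle)$ on the sphere of radius $\sqrt\Delta$ in $\mathbb R^k$. By [11, Theorem 1], after rescaling, its expected maximum is $(\Gamma(\zeta,\Delta)+o(1))\sqrt k$, where

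$$\Gamma(\zeta,\Delta)=\inf_\vartheta\ \frac12\Big[\zeta'(0)\vartheta(0)+\int_0^\Delta\Big(\zeta''\vartheta+\frac1\vartheta\Big)\Big].\tag{2}$$

The infimum is over positive, nonincreasing, concave functions. It is attained if $\Delta>0$ and $\zeta$ is nonconstant.

**The levels.** Let $p\ge1$. For a partition $0\le q_0\le\dots\le q_J$, put $\Delta_j=q_{j+1}-q_j$ and

$$\zeta_j(t)=b_jt+\sum_{i=2}^p\frac{\xi^{(i)}(q_j)}{i!}t^i,\qquad b_0=\xi'(q_0),\qquad b_j=\xi'(q_j)-\sum_{i=0}^{p-1}\frac{\xi^{(i+1)}(q_{j-1})}{i!}\Delta_{j-1}^i .$$

The number $b_j$ is the variance of the part of the gradient that the previous Taylor polynomial does not predict. Define

$$\mathrm{Val}_p(q)=\sum_{j<J}\Gamma(\zeta_j,\Delta_j),\qquad E_p=\sup_{J,\ q:\,q_J=1}\mathrm{Val}_p(q),\qquad E_0=0,\qquad E_\infty=\Gamma(\xi,1).$$

Deleting a repeated point cannot decrease $\mathrm{Val}_p$, so strictly increasing partitions suffice.

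Our standing assumptions are these.

1. The prior is as above, with $\lambda>0$ and $\sigma>0$ fixed.
2. We have $k=\lfloor d^\beta\rfloor$ and $T=\lfloor d^\alpha\rfloor$, with $0<\beta<1$ and $\alpha>0$ fixed, and $d\to\infty$.
3. Algorithms know these parameters, may randomize, and have unlimited computation.

Constants $C,c$ never depend on $d$. In an expression such as $C\varepsilon$, the constant does not depend on $\varepsilon$ or on parameters chosen after it. "W.h.p." means with probability $1-o(1)$.

## 3 The CL-BO Algorithm

CL-BO (chart and lift) builds a *chart* $B\in\mathbb R^{d\times k}$ such that $AB$ is close to an unknown orthogonal matrix $O$. The norm of $B$ is of order $\rho^{-1/2}$, where $\rho\to0$. Almost all of $B$ is noise, so the domain allows only steps $Bw$ with $|w|\lesssim\sqrt\rho$. Such steps suffice to estimate derivatives. To travel further, the algorithm *lifts* a point $m\in\mathbb B^k$ to an approximation of $A^\top Om$.

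**Algorithm 1** CL-BO, for $p\ge3$

**Require:** a partition $q_0<\dots<q_J=1$, a chart quality $\rho$, an inverse temperature $s$

1. Find a few *seeds* near the row space of $A$ by power iteration with $\nabla^2f(0)$.
2. Build $B$ from very noisy gradients at signed sums of the seeds.
3. Draw $m_0\in\mathbb R^k$ uniformly with $|m_0|^2=q_0$.
4. For $j=0,\dots,J-1$:
   - Set $x\leftarrow\mathrm{Lift}(m_j)$.
   - Estimate the degree-$p$ Taylor polynomial $\hat P_j$ at $0$ of $w\mapsto e^{\lambda(|m_j+w|^2-1)/2}f(x+Bw)$.
   - Draw $w_j\perp m_0,\dots,m_j$ with $|w_j|^2=\Delta_j$, with density proportional to $\exp(s\sqrt k\,\hat P_j(w))$.
   - Set $m_{j+1}\leftarrow m_j+w_j$.
5. Play the projection of $\mathrm{Lift}(m_J)$ onto $\mathbb B^d$ in all remaining rounds.

**Charting.** An accurate gradient costs about $d^2/k$ queries, and one with squared correlation $\rho$ costs $\rho d^2/k$. We need about $k$ base points with sufficiently different gradients. Because $g$ is nonlinear, signed sums of far fewer than $k$ seeds supply them.

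**Lifting.** A Hessian–vector product of $f$ lies in the row space of $A$. Repeated noisy products therefore remove the irrelevant part of $Bm$. We combine them into an operator that is nearly the identity on the row space.

**Allocating the budget.** The chart costs $\rho d^2$, and a Taylor polynomial costs $k^p\rho^{-p}$. Equating the two gives the middle term of (1). The level $E_1$ needs no chart, since boundedly many orthogonalized gradient steps attain it.

## 4 Theoretical Analysis

**Overview.** Two results control the algorithm and two control its competitors. All proofs are in the appendix.

**Lemma 1** *Let $p\ge3$ and $\varepsilon>0$, let $\gamma>0$ be small enough, and put $\rho=\min\{d^{-\gamma},(k^p/d^2)^{1/(p+1)}\}$. With $O(\rho d^2+d^{2+6\gamma}/k)$ queries one can compute $B$ such that, w.h.p.,*

$$\|B\|\le C\rho^{-1/2},\qquad \|AB-O\|=o(1)$$

*for some orthogonal $O$. Afterwards, for any adaptively chosen $m\in\mathbb B^k$, a further $O(d^{2+6\gamma}/k)$ queries give $|\mathrm{Lift}(m)-A^\top Om|\le\varepsilon$ w.h.p.*

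The errors and the rotation $O$ depend on $g$. The search tolerates this.

**Proposition 2** *Fix $p\ge3$, a strictly increasing partition ending at $1$, and $\varepsilon>0$. There are $s,\varepsilon'>0$ with the following property. Let $O$ be chosen before $m_0$, and let $O$ and the $\hat P_j$ depend arbitrarily on $g$ and the past. Then, w.h.p., if every $\hat P_j$ is within $\varepsilon'\sqrt k$ on $\mathbb B^k$ of the degree-$p$ Taylor polynomial of $H\circ O$ at $m_j$, we have*

$$g(Om_J)\ge(\mathrm{Val}_p(q)-\varepsilon)\sqrt k.$$

**Effects of the hidden subspace.** Write $z_t=Ax_t$. For every algorithm, these points stay near a smaller subspace.

**Lemma 3** *For every algorithm, the following hold.*

*(a) $\mathbb E\max_t|z_t|^2\le C(k/d+Tk/d^2)$.*

*(b) For $1\le r\le k$, there is a random subspace $U\subset\mathbb R^k$ of dimension at most $r$ with*

$$\mathbb E\max_t\mathrm{dist}(z_t,U)^2\le C\Big(\frac kd+\frac{Tk}{rd^2}\Big).$$

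*(c) Every estimator $\hat A$ with $k$ orthonormal rows has $k^{-1}\mathbb E\|A\hat A^\top\|_F^2\le C(k/d+T/d^2)$.*

**Definition 4** *A design $z_1,\dots,z_T\in\mathbb B^k$ is $(p,\nu)$-thin if some subspace $U$ of dimension at most $\nu k$ satisfies $\sum_t\mathrm{dist}(z_t,U)^{2(p+1)}\le\nu k^{p+1}$.*

A thin design may contain far more than $k^{p+1}$ points. It still cannot pass the level $E_p$.

**Proposition 5** *For $p\ge2$ and $\varepsilon>0$ there is $\nu>0$ such that, uniformly over all algorithms, including those that are told $A$,*

$$\mathbb P\Big(\text{the design is }(p,\nu)\text{-thin and }\max_tg(z_t)\ge(E_p+\varepsilon)\sqrt k\Big)\to0 .$$

**Regret bounds.** Put $\alpha_0=0$, $\alpha_1=\alpha_2=2-\beta$, and

$$\alpha_p=\max\Big\{2-\beta,\ \frac{p(2+\beta)}{p+1},\ p\beta\Big\}\qquad(p\ge3).$$

**Theorem 6** *Under the standing assumptions, $\mathbb E\max f=(E_\infty+o(1))\sqrt k$. If $\alpha_p<\alpha<\alpha_{p+1}$ for some $p\ge0$, then, with infima over all algorithms,*

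$$\lim_{d\to\infty}\ \inf\frac{\mathbb ER_T}{T\sqrt k}=\lim_{d\to\infty}\ \inf\frac{\mathbb ES_T}{\sqrt k}=E_\infty-E_p .$$

*The upper bound on the regret needs only $\alpha>\alpha_p$.*

**Proposition 7** *The levels are nondecreasing and tend to $E_\infty$. If $\lambda\le1$, then $E_1=E_\infty=\sqrt\lambda$. If $\lambda>1$, then $E_1=E_2=2-e^{(1-\lambda)/2}<E_\infty$.*

## 5 Consequences

Call $\mathbb ER_T/(T\,\mathbb E\max f)$ the *relative regret*.

**Corollary 8** *Under the standing assumptions:*

*(a) If $\alpha<2$, then for every estimator of the subspace, the mean squared cosine of the principal angles tends to $0$.*

*(b) If $\alpha<2-\beta$, the optimal relative regret tends to $1$.*

*(c) Let $\alpha>2-\beta$. If $\lambda\le1$, the optimal relative regret tends to $0$. For every $\lambda$ and $\varepsilon>0$, it is eventually at most $\varepsilon$ provided $\beta\le\beta_0(\lambda,\varepsilon)$, where $\beta_0>0$.*

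*(d) If $\alpha>2$ is not one of the $\alpha_p$, then revealing $A$ does not change the limits in Theorem 6.*

Under the conditions of (c), in the window $2-\beta<\alpha<2$ one can nearly optimize $f$ although no method can recover a fixed fraction of the subspace.

**An example.** For $k=d^{1/3}$, the thresholds are as follows.

| Level | $E_1=E_2$ | $E_3$ | $E_4$ | $E_5$ | $E_6$ | $E_7$ |
|---|---|---|---|---|---|---|
| Budget | $d^{5/3}$ | $d^{7/4}$ | $d^{28/15}$ | $d^{35/18}$ | $d^2$ | $d^{7/3}$ |

We do not claim that every step is strict. For $\lambda>1$, Proposition 7 gives $E_p>E_{p-1}$ for some $p\ge3$. For that $p$ and $2/(2p+1)<\beta<2/p$, the optimal regret does jump at $(d^2k)^{p/(p+1)}$.

## 6 Conclusion

For the RBF prior on a hidden subspace of polynomially growing dimension, we found the leading-order optimal regret at all polynomial horizons away from the thresholds. At horizons polynomially below $d^2$, it is attained without identifying the subspace. The result concerns samples: for $p\ge3$ we do not know how to run the search in polynomial time. Fixed $k$, other kernels and domains, and the behavior at the thresholds are not covered.

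## APPENDIX: SUPPLEMENTARY MATERIAL

## A Background

### A.1 Regularity

Fix $n$. Let $\Lambda$ be the supremum, over $|z|\le3$, of the multilinear operator norms of the derivatives of $g$ and $H$ of order at most $n$. Dudley's bound and Gaussian concentration give

$$\mathbb Ee^{\sqrt k\Lambda}\le e^{Ck},\qquad\mathbb E\Lambda^2\le Ck,\qquad\mathbb P(\Lambda>C\sqrt k)\le e^{-k}.\tag{3}$$

The same holds for the Gaussian polynomials below. We use these Lipschitz bounds throughout. They also turn estimates that hold w.h.p. into estimates in expectation.

By Sudakov–Fernique, the expected maximum for covariance $\zeta$ on the unit sphere is at most $\sqrt{\zeta'(1)k}$. Apply this to the difference of two processes built from the same Gaussian coefficients. It follows that $\Gamma$ is continuous, and the convergence to it is uniform, on bounded families of polynomials of bounded degree. It also follows that $\Gamma$ converges under truncation of $\zeta$. By (2), $\Gamma$ is monotone in the coefficients.

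Restrict the minimizer of (2) to $[u,1]$, and use $\zeta'(u)\vartheta(u)\le\zeta'(0)\vartheta(0)+\int_0^u\zeta''\vartheta$. This gives

$$\Gamma(\zeta(u+\cdot),1-u)\le\Gamma(\zeta,1)-c_\zeta u,\qquad c_\zeta=\frac1{2\vartheta(0)}.\tag{4}$$

On the sphere of radius $r$, the process $g$ has covariance $\xi(1-r^2+\langle z,z'\rangle)$. Hence (4), concentration and a grid of radii give $\mathbb E\max f=(E_\infty+o(1))\sqrt k$.

### A.2 Taylor features

Write $H(z)=G(\varphi(z))$, where $\varphi(z)=\bigoplus_\ell(e^{-\lambda}\lambda^\ell/\ell!)^{1/2}z^{\otimes\ell}$ and $G$ is the isonormal process on a Hilbert space containing these features. Define

$$\tau_m(w)=\sum_{i=1}^p\frac{D^i\varphi(m)[w^{\otimes i}]}{i!},\qquad \mathrm{rem}_m(w)=\varphi(m+w)-\varphi(m)-\tau_m(w),$$

$$\psi_{m',m}(w)=\tau_m(w)-D\tau_{m'}(m-m')[w].$$

The *predicted gradient* $v(m',m)$ represents the functional $w\mapsto G(D\tau_{m'}(m-m')[w])$. We allow $m'$ to be absent, in which case $\psi=\tau_m$ and $v=0$. Then

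$$H(m+w)-H(m)=G(\psi_{m',m}(w))+\langle v(m',m),w\rangle+G(\mathrm{rem}_m(w)).\tag{5}$$

Suppose $m'\perp m-m'$, $|m'|^2=q_{j-1}$ and $|m|^2=q_j$. Expand the tensor powers into words in the letters $m'$, $m-m'$ and $w$. The linear part of $\psi$ consists of the words with one letter $w$ and at least $p$ letters $m-m'$. Counting words gives

$$\langle\psi_{m',m}(w),\psi_{m',m}(w')\rangle=\zeta_j(\langle w,w'\rangle)\qquad\text{for }w,w'\perp m',m.\tag{6}$$

For a subspace $V$, let $\mathcal J(V)$ be the closed span of the derivatives of $\varphi$ of order at most $p$ at points of $V$. Every word with more than $p$ letters in $V^\perp$ is orthogonal to $\mathcal J(V)$.

## B The Algorithm

### B.1 Gradients and Hessian products

W.h.p. all columns of $A$ have norm at most $C\sqrt{k/d}$. The $n$-th derivative of $f$ along a coordinate is then at most $C\sqrt k(k/d)^{n/2}$. Since $\beta<1$, a finite difference stencil of sufficiently high fixed order and constant mesh has bias at most $d^{-10}$. This is negligible in all that follows. So at any point bounded away from the boundary, $O(dN)$ queries return

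$$\nabla f(x)+\mathcal N(0,I_d/N),\qquad N\ge1.\tag{7}$$

Put $\delta=d^{-\gamma}$. Let $K$ be $k^{-1/2}$ times a signed average of boundedly many Hessians $\nabla^2g(Ax)$, at known points with $|x|\le1/2$. Let $y$ satisfy $|Ay|\le C$ and $R:=\max(1,|y|)\le C\sqrt{d/k}$.

Take differences of (7) in direction $y$, with step $\delta/R$ and $N=d/(k\delta^4)$. The Taylor error is $O(\delta)$. The noise is isotropic with norm $O(\delta R)$, so its image under $A$ has norm $O(\delta R\sqrt{k/d})$. Thus $O(d^{2+4\gamma}/k)$ queries give

$$y'=A^\top KAy+e,\qquad|e|\le C\delta R,\qquad|Ae|\le C\delta,\tag{8}$$

except with probability $e^{-ck}$. In particular $|y'|\le C+C\delta R$. Let $L=\lceil1/\gamma\rceil+1$. After a bounded number of products, at least $L$ of them, the total error is $O(\delta)$.

### B.2 Few seeds span all directions

Let $r=\lfloor d^{\gamma/2}\rfloor$. Fix $n$ such that $\binom rn\ge kr^4$ for large $d$, and put $h=1/(2n)$. For $U=(u_1,\dots,u_r)\in\mathbb R^{k\times r}$ and an $n$-subset $I$ of $\{1,\dots,r\}$, let

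$$g_I(z)=2^{-n}\sum_{s\in\{\pm1\}^I}\Big(\prod_{i\in I}s_i\Big)\,g\Big(z+h\sum_{i\in I}s_iu_i\Big).$$

Fix families $\mathcal I_1$ and $\mathcal I_2$ of $kr^4$ and $r^4$ such subsets.

**Lemma 9** *W.h.p., for all $U$ with $\|U^\top U-I\|_F\le1/2$, the matrices*

$$\Sigma_1=\frac1{kr^4}\sum_{I\in\mathcal I_1}\nabla g_I(0)\nabla g_I(0)^\top,\qquad\Sigma_2=\frac1{kr^4}\sum_{I\in\mathcal I_2}(\nabla^2g_I(0))^2$$

*have all their eigenvalues in $[c,C]$.*

**Proof** Fix $U$ and a unit vector $v$. Let $X$ be $(\langle v,\nabla g_I(0)\rangle)_{I\in\mathcal I_1}$ or $(\nabla^2g_I(0)v)_{I\in\mathcal I_2}$. It is a Gaussian vector of dimension $N=kr^4$, and $v^\top\Sigma_iv=|X|^2/N$.

The kernel is $\mathbb Ee^{\mathrm i\langle\omega,z-z'\rangle}$ with $\omega\sim\mathcal N(0,\lambda I_k)$. Up to a constant phase, passing to $g_I$ multiplies the frequency $\omega$ by $\chi_I=\prod_{i\in I}\sin(h\langle\omega,u_i\rangle)$. Hence

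$$\mathbb E|X|^2=\sum_I\mathbb E\langle v,\omega\rangle^2\chi_I^2,$$

with an extra factor $|\omega|^2$ in the second case. Each squared sine, $\langle v,\omega\rangle^2$ and $|\omega|^2/k$ exceeds a small constant with probability close to one. So $cN\le\mathbb E|X|^2\le CN$.

For a unit vector $a=(a_I)$, put $F=\sum_Ia_I\chi_I$. Conditioning on the projection $\omega_U$ of $\omega$ onto the span of $U$ gives

$$\mathrm{Var}\langle a,X\rangle\le C\,\mathbb E(1+|\omega_U|^2)^2|F|^2\le Cr^2(\mathbb E|F|^4)^{1/2}.$$

For orthonormal $U$, $F$ is a multilinear polynomial of degree $n$ in independent, bounded, symmetric variables. Hypercontractivity gives $\mathbb E|F|^8\le C$. For general $U$, the density of $U^\top\omega$ relative to the orthonormal case has second moment $\det(I-(U^\top U-I)^2)^{-1/2}\le C$. Cauchy–Schwarz then gives $\mathbb E|F|^4\le C$.

The covariance of $X$ thus has norm at most $Cr^2$. By Gaussian concentration, $|X|^2/N\in[c,C]$ except with probability $e^{-ckr^2}$. A $d^{-10}$-net of the pairs $(U,v)$ has size $e^{Ckr\log d}$. A union bound and (3) finish the proof. $\square$

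### B.3 Proof of Lemma 1

*Seeds.* Let $K_0=k^{-1/2}\nabla^2g(0)$. W.h.p. $\|K_0\|\le C$ and $\mathrm{tr}K_0^2\ge ck$, so $\mathrm{tr}K_0^{2L}\asymp k$. Draw $y_1,\dots,y_r\sim\mathcal N(0,I_d/k)$. Apply (8) with $K_0$ to each of them $L$ times, and normalize the results to unit vectors $x^1,\dots,x^r$.

The vectors $Ay_i$ are independent $\mathcal N(0,I_k/k)$. By the Hanson–Wright inequality, w.h.p. the Gram matrix of $u_i=Ax^i$ is entrywise within $C(\delta+k^{-1/3})$ of the identity. For small $\gamma$, Lemma 9 applies to this $U$. The points that define $g_I$ are the images of the known points $h\sum s_ix^i$.

*Chart.* Put $k'=kr^4$. Let $M\in\mathbb R^{k\times k'}$ have columns $\nabla g_I(0)/\sqrt{k'}$ for $I\in\mathcal I_1$, so that $MM^\top=\Sigma_1$. For small $\gamma$ we have

$$\rho^{-1}\sqrt{k'/d}\to0.\tag{9}$$

This is clear if $\rho=d^{-\gamma}$. Otherwise $\rho^2d/k=(k^{p-1}d^{p-3})^{1/(p+1)}\ge\sqrt k$, because $p\ge3$.

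Use (7) with $N\asymp\rho d/k'$, which tends to infinity by (9). With $O(\rho d^2)$ queries we obtain

$$Y_i=A^\top M+W_i/\sqrt{\rho d}\qquad(i=1,2),$$

where $W_1,W_2$ are independent standard Gaussian $d\times k'$ matrices. W.h.p. $\|W_i\|\le C\sqrt d$, $\|AW_i\|\le C\sqrt{k'}$ and $\|W_1^\top W_2\|\le C\sqrt{dk'}$. By (9), in operator norm,

$$Y_1^\top Y_2=M^\top M+o(1),\qquad AY_1=M+o(1).$$

Take the top $k$ eigenvectors of the symmetric part of $Y_1^\top Y_2$. Divide each by the square root of its eigenvalue, and collect them in $V\in\mathbb R^{k'\times k}$. Then $\|V\|\le C$ and $(MV)^\top MV=I+o(1)$. So $MV=O+o(1)$ for an orthogonal $O$, and $B=Y_1V$ is as claimed.

*Lift.* The matrix $\Sigma_2$ is an average of $r^4$ squares of matrices allowed in (8). So (8) holds with $\Sigma_2$ in place of $K$, at cost $O(d^{2+6\gamma}/k)$. For a large constant $n'$, the polynomial

$$\pi(t)=\big(1-(1-t/C)^{n'}\big)^L$$

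is within $\varepsilon/2$ of $1$ on $[c,C]$, and all its monomials have degree at least $L$. Starting from $y=Bm$, we can therefore compute $A^\top\pi(\Sigma_2)ABm$ with error $O(\delta)$. The result is within $\varepsilon$ of $A^\top Om$. $\square$

### B.4 A strong lower tail

The search visits points that depend on $g$. We need a lower bound that survives a union bound over all paths.

**Lemma 10** *On the unit sphere of $\mathbb R^k$, let $Y(w)=\sqrt b\langle Z,w\rangle+\langle X,\Psi(w)\rangle$, where $\Psi(w)=\bigoplus_{i=2}^ps_iw^{\otimes i}$ and $Z,X$ are independent standard Gaussians. Let $\zeta\ne0$ be its covariance function and $\Gamma_0=\Gamma(\zeta,1)$. For all $\varepsilon,C_1>0$ and large $k$, with probability at least $1-e^{-C_1k}$ over $X$,*

$$\mathbb E_Z\max_w[\langle v,w\rangle+Y(w)]\ge(\Gamma_0-\varepsilon)\sqrt k\qquad\text{for all }|v|\le C_1\sqrt k .$$

**Proof** *Step 1: small perturbations.* We claim that, uniformly over deterministic tensors with Euclidean norms satisfying $\sum_{i=2}^p|T_i|\le c_\zeta\sqrt k$,

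$$\mathbb E\max_w\Big[Y(w)+\sum_i\langle T_i,w^{\otimes i}\rangle\Big]\le(\Gamma_0+o(1))\sqrt k.\tag{10}$$

Let $U$ be spanned by the top $n$ singular vectors of each $T_i$ in each of its first two slots. Then $|\langle T_i,w^{\otimes i}\rangle|\le|T_i|(|P_Uw|^2+2n^{-1/2})$. By (4), the expected maximum of $Y$ on the slice $P_Uw=y$ is at most $(\Gamma_0-c_\zeta|y|^2+o(1))\sqrt k$. Use concentration and a finite net of the values $y$, and then let $n\to\infty$. This proves (10).

*Step 2: chaos.* This step adapts [20]. Let $u(Z,X)$ maximize $Y$ over an $a$-net of size at most $(3/a)^k$, with ties broken in a fixed order. For independent copies $Z',X'$, put

$$u_t=u\big(Z',\,tX+\sqrt{1-t^2}X'\big),\qquad\chi(t)=\mathbb E\langle u,u_t\rangle^2 .$$

The Hermite expansion of $\mathbb E_Z[u\otimes u]$ shows that $\chi(t)=\sum_nc_nt^n$ with $c_n\ge0$ and $\sum c_n\le1$.

The cells on which $u$ is constant are convex. Those of probability below $(3/a)^{-2k}$ have total probability $o(1)$. On any other cell, the conditional mean $\mu$ of $X$ has norm at most $2\sqrt{k\log(3/a)}$.

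Hargé's inequality [21] states that if a standard Gaussian is conditioned on a convex set and recentered, the expectation of every convex function is at most its unconditioned value. Let $Y_t$ be the process that defines $u_t$. Apply the inequality on each of these cells to

$$\max_w\Big[Y_t(w)+\tfrac12c_\zeta\sqrt k\,\langle u,w\rangle^2\Big].$$

Take $t=t_0:=c/\sqrt{\log(3/a)}$ with $c$ small. Then (10) covers the shift $t_0\langle\mu,\Psi(w)\rangle$ together with the quadratic term. So the expected maximum is at most $(\Gamma_0+o(1))\sqrt k$.

On the other hand, $\mathbb EY_t(u_t)\ge(\Gamma_0-Ca-o(1))\sqrt k$. Evaluating at $w=u_{t_0}$ gives $\chi(t_0)\le Ca+o(1)$. For $t_0<t<1$, Jensen's inequality gives $\chi(t)\le\chi(t_0)^{\log t/\log t_0}$. Since $\log(1/t_0)$ is of order $\log\log(1/a)$,

$$\lim_{a\to0}\limsup_{k\to\infty}\chi(t)=0\qquad\text{for every fixed }t\in(0,1).$$

*Step 3: isoperimetry.* Let $\tilde u=u(Z,\sqrt t\,X+\sqrt{1-t}\,X')$ and $\Sigma=\mathbb E[\tilde u\otimes\tilde u\mid X]$. Using two conditionally independent copies of $\tilde u$, we get

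$$\mathbb E\|\Sigma\|_F^2=\chi(t),\qquad|\mathbb E[\tilde u\mid X]|^2\le\|\Sigma\|_F,\qquad|\mathbb E[\Psi(\tilde u)\mid X]|\le C\|\Sigma\|_F.$$

The nonnegative variable $\max Y-Y(\tilde u)$ has mean at most $C(\sqrt{1-t}+a)\sqrt k$. Given $\iota>0$, choose $t$ near $1$ and then $a$ small. By Markov's inequality and concentration, there is a set $\mathcal A$ of values of $X$, of probability at least $1/2$, on which

$$\mathbb E[Y(\tilde u)\mid X]\ge(\Gamma_0-\varepsilon/2)\sqrt k,\qquad|\mathbb E[\tilde u\mid X]|\le\iota,\qquad|\mathbb E[\Psi(\tilde u)\mid X]|\le\iota.$$

By Gaussian isoperimetry, $X$ lies within $C_2\sqrt k$ of some $X_0\in\mathcal A$ with probability at least $1-e^{-C_1k}$, where $C_2$ depends only on $C_1$. Use the $\tilde u$ that belongs to $X_0$ as a trial point. This bounds the expected maximum below by $(\Gamma_0-\varepsilon/2-(C_1+C_2)\iota)\sqrt k$. Take $\iota$ small. $\square$

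### B.5 Proof of Proposition 2

First consider the *ideal run*, in which $O=I$ and the polynomials are exact. Let $V_j=\mathrm{span}(m_0,\dots,m_j)$. The path up to $m_j$ is determined by the sampling randomness and by $G$ on $\mathcal J(V_{j-1})$. For $w\in V_j^\perp$,

$$G(\tau_{m_j}(w))=\big\langle v(m_{j-1},m_j)+\sqrt{b_j}\,Z,\ w\big\rangle+Q_j(w),$$

where $Q_j$ collects the degrees $2,\dots,p$. By the description of the words in A.2, $Z$ is standard Gaussian on $V_j^\perp$ given the past and $Q_j$.

Apply Lemma 10 to every path in an $\varepsilon$-net, with $C_1$ large enough for a union bound. Nearby paths differ by a rotation within $C\varepsilon$ of the identity. So by (3), the conclusion holds for all paths, with error $C\varepsilon\sqrt k$. Concentration in $Z$ now shows that the maximum in step $j$ is at least $(\Gamma(\zeta_j,\Delta_j)-C\varepsilon)\sqrt k$, except with probability $e^{-ck}$.

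A cap of radius $\varepsilon$ has measure at least $e^{-C(\varepsilon)k}$. For large $s$, the sample $w_j$ is therefore within $C\varepsilon\sqrt k$ of the maximum in value, except with probability $e^{-k}$.

The feature $\mathrm{rem}_{m_j}(w_j)$ is orthogonal to $\mathcal J(V_j)$. Its value is thus conditionally centered Gaussian with bounded variance, as is $H(m_0)$. Summing over $j$ gives

$$g(m_J)=H(m_J)\ge(\mathrm{Val}_p(q)-C\varepsilon)\sqrt k$$

except with probability $e^{-c_0k}$, for some $c_0>0$.

Now consider the actual run in the coordinates $Om_j$. The sampling rule is rotation equivariant. Whenever $\hat P_j$ is accurate, the conditional density of $w_j$ is at most $e^{2s\varepsilon'k}$ times the ideal density, which depends only on $g$ and the path. So the probability that all $\hat P_j$ are accurate and the run fails is at most $e^{2Js\varepsilon'k-c_0k}$. Choose $\varepsilon'<c_0/(2Js)$ and rescale $\varepsilon$. $\square$

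## C The Lower Bound

### C.1 Proof of Lemma 3

Fix the algorithm's random seed, and let $\mathcal Y$ be the sequence of observations. Realize $A$ as the first $k$ rows of a Haar matrix in $SO(d)$. Haar measure satisfies the log-Sobolev inequality $\mathrm{Ent}(F)\le(C/d)\,\mathbb E[|\nabla F|^2/F]$ for the Frobenius metric [24].

For fixed $g$, apply this to the likelihood $\ell(\mathcal Y\mid A)$ and integrate over $\mathcal Y$. The score is a martingale whose increments are $\sigma^{-2}$ times the noise times $\nabla_Ag(Ax_t)$. Therefore

$$I(A;\mathcal Y)\le I(A;\mathcal Y\mid g)\le\frac Cd\,\mathbb E|\nabla\log\ell|^2\le\frac{CT\,\mathbb E\Lambda^2}{\sigma^2d}\le\frac{CTk}d.$$

Let $\Pi$ be a fixed projection of rank at most $r$ in $\mathbb R^d$. The function $\|A\Pi\|_F$ is $1$-Lipschitz and has second moment at most $rk/d$. So $\mathbb E\exp(cd\|A\Pi\|_F^2)\le e^{Crk}$.

Now let $\Pi$ be determined by $\mathcal Y$ and by $r$ arbitrary random indices in $\{1,\dots,T\}$. The indices add at most $r\log T\le Crk$ to the information. The Donsker–Varadhan inequality gives

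$$\mathbb E\|A\Pi\|_F^2\le C\Big(\frac{rk}d+\frac{Tk}{d^2}\Big).\tag{11}$$

This proves (a) with $r=1$ and (c) with $r=k$.

For (b), greedily pick $r$ of the points $z_t$, each as far as possible from the span of those picked before. Let $U$ be their span and $a=\max_t\mathrm{dist}(z_t,U)$. Let $\Pi$ project onto the span of the corresponding queries $x_{t_i}$. If $a>0$, the Gram–Schmidt vectors $u_i$ of the chosen points satisfy $|\Pi A^\top u_i|\ge\langle u_i,Ax_{t_i}\rangle\ge a$. Hence $ra^2\le\|A\Pi\|_F^2$, and (11) applies. $\square$

### C.2 Dictionaries

**Lemma 11** *For all $n\ge0$ and $\eta,\delta>0$ there are $\nu,c>0$ such that the following holds for large $k$. Let $\mathsf B$ be a linear map from $(\mathbb R^k)^{\otimes n}$ to a Hilbert space, with $\|\mathsf B\|\le1$ and $\|\mathsf B\|_{HS}^2\le\nu k^n$. Then there is a finite set $\mathcal D$ of vectors of norm at least $c$, with*

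$$\sum_{v\in\mathcal D}e^{-\delta k|v|^2}\le1,\tag{12}$$

*such that every $w\in\mathbb B^k$ with $|\mathsf Bw^{\otimes n}|\ge\eta$ has $|\langle v,w\rangle|\ge2|v|^2$ for some $v\in\mathcal D$.*

**Proof** A union of polynomially many sets that satisfy (12) with $\delta/2$, and have norms at least $c$, satisfies (12) with $\delta$ for large $k$. We use this freely.

We use induction on $n$. For $n=0$, take $\nu<\eta^2$ and $\mathcal D=\emptyset$.

Let $n\ge1$. For nonempty $I\subset\{1,\dots,n\}$, define

$$\mathsf B_Iy=k^{-|I|/2}\big(\mathsf B(y\otimes e)\big)_e,$$

where $e$ runs over the standard basis tensors in the slots $I$. This map satisfies the hypotheses in order $n-|I|$.

Put $s^2=64n/(\delta\eta^2)$, and choose $\eta'$ with $(1+s^2)^n\eta'^2\le\eta^2/64$. By induction we cover all $w$ with $|\mathsf B_Iw^{\otimes(n-|I|)}|\ge\eta'$ for some $I$. Let $\mathcal W$ consist of the remaining $w$ with $|\mathsf Bw^{\otimes n}|\ge\eta$.

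For $w\in\mathcal W$, let $y_i=w+sZ_i/\sqrt k$ with independent standard Gaussians $Z_i$. Expanding multilinearly gives

$$\mathbb E|\mathsf B(y_1\otimes\dots\otimes y_n)-\mathsf Bw^{\otimes n}|^2=\sum_{I\neq\emptyset}s^{2|I|}|\mathsf B_Iw^{\otimes(n-|I|)}|^2\le\eta^2/64.$$

So the distance is at most $\eta/4$ with probability at least $3/4$. By Cauchy–Schwarz, this event has probability at least $\frac12e^{-nk/s^2}$ under the centered law $y_i=sZ_i/\sqrt k$. For points $\mathsf Bw^{\otimes n}$ that are more than $\eta/2$ apart, the events are disjoint. Hence $\{\mathsf Bw^{\otimes n}:w\in\mathcal W\}$ contains an $\eta/2$-net of size at most $2e^{nk/s^2}$.

For a net point $y$, view $\mathsf B^*y/|y|$ as a $k\times k^{n-1}$ matrix. Its singular values satisfy $\sum\sigma_i^2\le1$. Let $u_i$ be its left singular vectors. If $|\mathsf Bw^{\otimes n}-y|\le\eta/2$, then $\langle\mathsf B^*y/|y|,w^{\otimes n}\rangle\ge\eta/2$. This implies $\sum\sigma_i^2\langle u_i,w\rangle^2\ge\eta^2/4$, so $|\langle u_i,w\rangle|\ge\eta/2$ for some $i$.

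Add all the vectors $\eta u_i/4$ to $\mathcal D$. They contribute at most $2k\,e^{nk/s^2-\delta k\eta^2/16}=o(1)$ to (12). $\square$

### C.3 Adaptive measurements

A *strategy* picks orthonormal vectors $u_1,\dots,u_N$, each as a function of the earlier answers $Z_i=G(u_i)$. Any bounded number of adaptive linear measurements has this form, after orthogonalizing and padding with unused directions. The $Z_i$ are independent standard Gaussians. Put $\mu=\sum Z_iu_i$, and let $P$ project onto the span of the $u_i$. Given $Z$, the process $G$ has the law of $\langle\mu,\cdot\rangle+G'((I-P)\,\cdot)$, with $G'$ an independent copy.

**Lemma 12** *Consider at most $e^{C_1k}$ continuous maps $\psi_M$, each defined on a centered sphere $\mathcal S_M$ in a subspace of $\mathbb R^k$ of codimension at most $2$. Suppose that $|\psi_M|\le C_1$ and that $\psi_M$ preserves orthogonality. Let $\omega_M=\mathbb E\max_{\mathcal S_M}G(\psi_M)$. For every $\eta>0$ there is $n=n(C_1,\eta)$ such that the following holds for every strategy and large $k$. With probability at least $1-e^{-k}$, each $M$ has a subspace $U_M$ of dimension at most $n$, determined by $Z$, with*

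$$\mathbb E\Big[\max_{w\in\mathcal S_M\cap U_M^\perp}G(\psi_M(w))\ \Big|\ Z\Big]\le\omega_M+\eta\sqrt k.$$

**Proof** With independent copies $G_1,\dots,G_n$, define

$$F(\mu,P)=\mathbb E\max\ \frac1n\sum_{i=1}^n\Big[\langle\mu,\psi_M(w_i)\rangle+G_i\big((I-P)\psi_M(w_i)\big)\Big],$$

where the maximum is over mutually orthogonal $w_i\in\mathcal S_M$. Choosing the $w_i$ greedily shows that the conditional expectation in the lemma, minimized over $U_M$, is at most $F(\mu,P)$.

The function $F$ is $C_1/\sqrt n$-Lipschitz in $\mu$. Also $\mathbb EF(\mu,P)\le\omega_M$ under *every* strategy, because each summand has the law of $G(\psi_M)$.

Let $\mathcal A\subset\mathbb R^N$ be the event $F\ge\omega_M+\eta\sqrt k$, and suppose it has positive probability. Talagrand's transport inequality [19] is proved with the coordinate-by-coordinate monotone coupling. It gives a map $\Phi$ that sends the Gaussian law to its conditioning on $\mathcal A$, such that $\Phi(Z)_i$ depends only on $Z_1,\dots,Z_i$ and

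$$\mathbb E|\Phi(Z)-Z|^2\le2\log(1/\mathbb P(\mathcal A)).$$

Feeding $\Phi(Z)$ to the original strategy in place of $Z$ defines a new strategy, with vectors $u_i'$ and projection $P'$. Therefore

$$\omega_M+\eta\sqrt k\le\mathbb EF\Big(\sum\Phi(Z)_iu_i',P'\Big)\le\omega_M+\frac{C_1}{\sqrt n}\sqrt{2\log(1/\mathbb P(\mathcal A))}.$$

So $\mathbb P(\mathcal A)\le\exp(-n\eta^2k/(2C_1^2))$. Take $n$ large and use a union bound over $M$. $\square$

### C.4 Proof of Proposition 5

Condition on $A$ and on the algorithm's random seed. Observation $t$ is $G(e_t)$, where $e_t$ is the feature of $g(z_t)$ plus $\sigma$ times a new unit vector.

Truncate $\varphi$ at a large constant degree $L$. W.h.p. this changes $H$ by at most $\varepsilon\sqrt k$ on $\mathbb B^k$, and it does not increase $\mathrm{Val}_p$. From now on $\varphi,H,\psi$ and $\mathcal J$ refer to the truncation, while the $e_t$ are unchanged. If $\dim V$ is bounded, then $\dim\mathcal J(V)=O(k^p)$.

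We choose small constants $\theta,\eta,\delta,\nu$ in this order. Let $z$ be the best queried point. We will build a path to $z$ from a small amount of advice and bound each step of it.

Call $(m',m,a)$ *admissible* if $m'\perp m-m'$ (or $m'$ is absent), $a\geq0$ and $|m|^2+a^2\le1$. Fix an $\eta$-net $\mathcal M$ of the admissible triples. For $M\in\mathcal M$, let $\psi_M=\psi_{m',m}$ on the sphere of radius $a$ orthogonal to $m'$ and $m$. By (6), Lemma 12 applies to this family.

*Step 1: an augmented run.* We maintain a growing subspace $V\subset\mathbb R^k$ and a growing dictionary $\mathcal D$. Initially $V=\{0\}$ and $\mathcal D=\emptyset$. Let $V_t$ be the value of $V$ at the end of time $t$. At time $0$ nothing has been measured. At time $t\ge1$, the process $G$ has been measured on $\mathrm{span}(e_1,\dots,e_t)+\mathcal J(V_{t-1})$, with projection $P_t$.

Whenever a new state $(t,V)$ with $t<T$ is reached, we extend $\mathcal D$ in two ways.

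- **(i)** Let $P'$ project onto $\mathrm{span}(e_1,\dots,e_{t+1})+\mathcal J(V)$. It is known at time $t$. For every $m$ in an $\eta$-net of the unit ball of $V$ and every $p<n\le L$, let $\mathsf B=P'D^n\varphi(m)/C$, with $C$ large enough that $\|\mathsf B\|\le1$. If Lemma 11 applies to $\mathsf B$ with parameters $\eta$ and $\delta/2$, add its set.
- **(ii)** Select boundedly many $M\in\mathcal M$ such that every admissible triple with $m',m\in V$ is within $2\eta$ of one of them. Let $W$ be spanned by their vectors $m',m$, by their subspaces $U_M$ from Lemma 12 at time $t$, and by all $v(m',m)$ with $m'\in V_{t-1}$ and $m\in V$. This space is known at time $t$. Its dimension is bounded, because $v$ is a polynomial of bounded degree. Add $\eta$ times a $1/2$-net of its unit sphere.

While some $v\in\mathcal D$ has $|\langle v,z-P_Vz\rangle|\ge|v|^2$, we add $v$ to $V$ and call it a *hint*. When no such $v$ remains, time advances. At time $T$ we add $z$ to $V$.

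A hint increases $|P_Vz|^2$ by at least $|v|^2$. So the squared norms of the hints sum to at most $1$, and their number is bounded by a constant $J_0(L,\eta,\delta)$.

For large $k$ the whole dictionary satisfies (12). If it is sorted by increasing norm, the rank of $v$ is therefore at most $e^{\delta k|v|^2}$. Hence the product of the ranks of the hints is at most $e^{\delta k}$.

The *advice* consists of the times and ranks of the hints and the index of $z$. The number of its possible values is at most

$$(J_0+1)(T+1)^{J_0+1}e^{\delta k}(1+\delta k)^{J_0}\le e^{2\delta k}.$$

For each fixed value of the advice, the augmented run is a strategy. Invalid ranks are ignored.

*Step 2: thinness makes (i) applicable.* Suppose the design is thin, with subspace $U$, and let $\Pi=(I-P_U)^{\otimes n}$. The complement of $\Pi$ has rank at most $n\nu k^n$.

The Gram matrix of the $e_t$ is at least $\sigma^2I$. So the projection onto the span of any of them is at most $\sigma^{-2}\sum_te_te_t^*$. Moreover, $D^n\varphi(m)^*e_t$ is a bounded multiple of $z_t^{\otimes n}$. Adding $\mathcal J(V)$ adds a projection of rank $O(k^p)$. For $n>p$ we obtain

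$$\|\mathsf B\|_{HS}^2\le n\nu k^n+C\sum_t\mathrm{dist}(z_t,U)^{2n}+O(k^p)\le C\nu k^n .$$

For small $\nu$, Lemma 11 thus applies every time.

*Step 3: good events.* Fix the advice and $t$. For large $k$, the following hold except with probability $e^{-ck}$, where $c>0$ depends on $L$ and $\eta$ but not on $\delta$.

1. Both $H$ and its posterior mean $G(P_t\varphi)$ have derivatives bounded by $C\sqrt k$. This follows from (3) and conditional Jensen.
2. For all $(m,w)$ in a fixed $\eta$-net of $\mathbb B^k\times\mathbb B^k$, if $|P_t\mathrm{rem}_m(w)|\le C\eta$, then $|G(P_t\mathrm{rem}_m(w))|\le C'\eta\sqrt{k\log(3/\eta)}$. Indeed, for fixed $u$, the sum $\sum_iZ_i\langle u_i,u\rangle$ is a martingale with conditionally Gaussian increments and total conditional variance $|P_tu|^2$. Use its exponential inequality and a union bound.
3. We have $|G((I-P_t)u)|\le\eta\sqrt k\,|u|$ for all $u\in\bigoplus_{\ell\le L}V_t^{\otimes\ell}$. This space is known at time $t$ and has bounded dimension.
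4. For every $M$ selected at the state $(t,V_t)$, the maximum of $G(\psi_M)$ on $\mathcal S_M\cap U_M^\perp$ is at most $\omega_M+2\eta\sqrt k$. This follows from Lemma 12 and conditional Gaussian concentration.

Choose $\delta<c/4$. Then w.h.p. these events hold for all times and all values of the advice, including the actual one. Assume this, and assume that the design is thin.

*Step 4: the path.* Put $\bar m_t=P_{V_t}z$. This path has orthogonal increments and ends at $z$. For $t<t'$, the vector $w=\bar m_{t'}-\bar m_t$ is the difference of two residuals at which no hint was available. Hence

$$|\langle v,w\rangle|<2|v|^2\qquad\text{for every }v\text{ in the dictionary at time }t.\tag{13}$$

Write $o_\eta$ for quantities that tend to $0$ with $\eta$.

If $t'=t+1$, then (13) and (i) give $|P_{t+1}\mathrm{rem}_{\bar m_t}(w)|\le C\eta$. Events 1–3 at time $t+1$ then give

$$|G(\mathrm{rem}_{\bar m_t}(w))|\le o_\eta\sqrt k.$$

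If instead $|w|^2\le\theta$, then Taylor's theorem and $p\ge2$ bound the remainder by $C\sqrt{\theta k}\,|w|^2$.

We now thin out the path so that every step is of one of these two kinds. Starting from time $0$, find the first time at which $|\bar m_t|^2$ has grown by more than $\theta$. Keep that time and its predecessor, and repeat from there. Also keep $0$ and $T$. This gives points $m_0,\dots,m_J=z$ with $J\le2/\theta+1$. Put $q_j=|m_j|^2$ and $w_j=m_{j+1}-m_j$.

By (13) and (ii), the projection of $w_j$ onto the space $W$ built at the time of $m_j$ has norm at most $4\eta$. This has two consequences. First,

$$|\langle v(m_{j-1},m_j),w_j\rangle|\le C\eta\sqrt k.$$

Second, $w_j$ lies within $C\eta$ of $\mathcal S_M\cap U_M^\perp$ for a selected $M$ near $(m_{j-1},m_j,|w_j|)$. Events 1 and 4, the identity (6) and the continuity of $\Gamma$ give

$$G(\psi_{m_{j-1},m_j}(w_j))\le(\Gamma(\zeta_j,\Delta_j)+o_\eta+o(1))\sqrt k.$$

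Event 3 at time $0$ gives $|H(m_0)|\le C\eta\sqrt k$. Summing (5) along the path,

$$H(z)\le\big(\mathrm{Val}_p(q)+C\sqrt\theta+o_\eta/\theta+o(1)\big)\sqrt k.$$

Finally, shift the partition by $1-|z|^2$ so that it ends at $1$. For the untruncated $\xi$, this multiplies each $\zeta_j$ by $e^{\lambda(1-|z|^2)}$. It therefore multiplies $\mathrm{Val}_p$ by $e^{\lambda(1-|z|^2)/2}$, which is the factor that converts $H(z)$ into $g(z)$. For small $\theta$ and then small $\eta$, we get $g(z)\le(E_p+C\varepsilon)\sqrt k$. Rescale $\varepsilon$. $\square$

## D Regret Bounds

### D.1 The first two levels

Let $\hat q=\min(1,1/\lambda)$, $a=(\hat q/\xi'(\hat q))^{1/2}$, and

$$\hat E=\frac{\hat q}{a}+\int_{\hat q}^1\sqrt{\xi''}.$$

This equals $\sqrt\lambda$ for $\lambda\le1$ and $2-e^{(1-\lambda)/2}$ for $\lambda>1$. It is the value of the functional in (2) at $\hat\vartheta=\min(a,(\xi'')^{-1/2})$. We show that $E_2\le\hat E\le E_1$.

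Let $p=2$, so that $b_{j+1}=\int_{q_j}^{q_{j+1}}(\xi''(q)-\xi''(q_j))\,dq$. In step $j$ use the constant trial function $\vartheta_j=\hat\vartheta(q_j)$. This gives

$$2\,\mathrm{Val}_2(q)\le\xi'(q_0)\vartheta_0+\sum_j\int_{q_j}^{q_{j+1}}\Big[\xi''(q_j)\vartheta_j+\frac1{\vartheta_j}+\big(\xi''(q)-\xi''(q_j)\big)\vartheta_{j+1}\Big]dq.$$

The number $\vartheta_j$ minimizes $\xi''(q_j)y+1/y$ over $0<y\le a$, and $\vartheta_{j+1}\le\hat\vartheta(q)$. So the integrand is at most $\xi''\hat\vartheta+1/\hat\vartheta$. The first term is at most $\xi'(0)\hat\vartheta(0)+\int_0^{q_0}\xi''\hat\vartheta$. Hence $E_2\le\hat E$.

For $p=1$, step $j$ has value $\sqrt{b_j\Delta_j}$. Start with $q_0=0$ and $q_{j+1}=a^2\xi'(q_j)$. Since $\xi'(q)/q$ decreases strictly on $(0,\hat q)$, this sequence increases to $\hat q$. Its steps have values $\Delta_j/a$. Stop near $\hat q$ and continue with a fine partition up to $1$. The total value approaches $\hat E$. So $E_1\ge\hat E$, using partitions with $q_0=0$.

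### D.2 Proof of Theorem 6

*Upper bound on the regret.* For $p=0$, play $x=0$.

For $p\in\{1,2\}$, take one of the partitions just constructed. Start at $m_0=0$. Let $w_j$ be the component of $\nabla H(m_j)$ orthogonal to the earlier steps, scaled to length $\sqrt{\Delta_j}$. The previous gradient lies in the span of the earlier steps. So by A.2 with Taylor degree one, this component is conditionally $\sqrt{b_j}$ times a standard Gaussian. The remainders are centered Gaussians of bounded variance. Hence $g(m_J)=(\mathrm{Val}_1(q)+o(1))\sqrt k$ w.h.p.

The path $A^\top m_j$ is obtained by the same rule from $\nabla f$. The vectors being normalized have norms at least $c\sqrt k$, so gradient errors $o(\sqrt k)$ change the path by $o(1)$. By (7), such gradients cost $O(d^{2+\gamma}/k)$ for any $\gamma>0$. The value $\hat E\ge E_2$ is thus approached whenever $\alpha>2-\beta$.

For $p\ge3$, run Algorithm 1 with Lemma 1. The map $w\mapsto f(x+Bw)$ has derivatives of every fixed order bounded by $C\sqrt k$. It can be queried for $|w|\le c\sqrt\rho$, since $q_{J-1}<1$.

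Use stencils of mesh $c'\sqrt\rho$ and high fixed order. Because $\rho\le d^{-\gamma}$, their bias is at most $d^{-10p}$. With $O(\rho^{-p})$ repetitions, each partial derivative of order at most $p$ has an independent Gaussian error of arbitrarily small constant variance. W.h.p. the resulting error polynomial is at most an arbitrarily small multiple of $\sqrt k$ on $\mathbb B^k$.

With a sufficiently accurate lift, all $\hat P_j$ then meet the condition of Proposition 2. The number of queries is

$$O\big(d^{2+6\gamma}/k+\rho d^2+k^p\rho^{-p}\big)=O\big(d^{2+6\gamma}/k+(d^2k)^{p/(p+1)}+k^pd^{p\gamma}\big).$$

This is $o(T)$ if $\alpha>\alpha_p$ and $\gamma$ is small. For a near-optimal partition, each remaining round earns at least $(E_p-C\varepsilon)\sqrt k$ w.h.p.

*Lower bound on the regret.* It suffices to bound $\max_tg(z_t)$. If $\alpha<2-\beta$, Lemma 3(a) and (3) show that it is $o(\sqrt k)$ w.h.p.

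Otherwise $p\ge2$, and one of two cases holds.

- If $\alpha<(p+1)\beta$, every design is $(p,\nu)$-thin for large $d$, with $U=\{0\}$.
- If $\alpha<(p+1)(2+\beta)/(p+2)$, then $\alpha<3\le p+1$, and so $T(k/d+T/d^2)^{p+1}=o(k^{p+1})$. Lemma 3(b) with $r=\lfloor\nu k\rfloor$ and Markov's inequality show that the design is thin w.h.p.

In both cases, Proposition 5 gives $\max_tg(z_t)\le(E_p+\varepsilon)\sqrt k$ w.h.p.

It remains to check that $E_1\le E_2$. An algorithm that is told $A$ can run the gradient path for any strictly increasing partition, starting from a fixed $m_0$ with $|m_0|^2=q_0$ and also orthogonalizing against $m_0$. It approaches $E_1$ when $\alpha>2-\beta$. Take $\beta>1/2$ and $2-\beta<\alpha<3\beta$. Then Proposition 5 gives $E_1\le E_2$, and hence $E_1=E_2=\hat E$. $\square$

### D.3 Proof of Proposition 7

For $\beta>2/3$, all the intervals $(\alpha_p,\alpha_{p+1})$ with $p\ge2$ are nonempty. The optimal simple regret is nonnegative and nonincreasing in $T$. So Theorem 6 gives $E_p\le E_{p+1}\le E_\infty$. The partition $(0,1)$ and convergence under truncation give $E_p\to E_\infty$.

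If $\lambda\le1$, then $\hat\vartheta$ is constant and so admissible in (2). Hence $E_\infty\le\hat E$.

If $\lambda>1$, let $\vartheta$ be the minimizer in (2). On $[0,\hat q]$ we have $\xi'(q)\ge q/a^2$. Integration by parts gives

$$\xi'(0)\vartheta(0)+\int_0^{\hat q}\xi''\vartheta\ge a^{-2}\int_0^{\hat q}\vartheta .$$

So this interval contributes at least $\hat q/a$. On $[\hat q,1]$ we have $\xi''\vartheta+1/\vartheta\ge2\sqrt{\xi''}$. Equality throughout would force the concave function $\vartheta$ to equal the strictly convex function $(\xi'')^{-1/2}$. Therefore $E_\infty>\hat E$. $\square$

### D.4 Proof of Corollary 8

Part (a) is Lemma 3(c), and part (b) is Theorem 6 with $p=0$.

For (c), the case $\lambda\le1$ follows from $E_1=E_\infty$. In general, choose $p\ge3$ with $E_p>(1-\varepsilon)E_\infty$ and put $\beta_0=2/(2p+1)$. Then $\alpha_p=2-\beta$ for all $\beta\le\beta_0$.

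For (d), let $\alpha_p<\alpha<\alpha_{p+1}$. The middle term of $\alpha_{p+1}$ is a weighted average of $2$ and $(p+1)\beta$. Since $\alpha>2$, it follows that $\alpha<(p+1)\beta$. Every design is then thin, and Proposition 5 also covers algorithms that are told $A$. $\square$
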